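# A Dual Barrier Method for Finding Equilibria to High Accuracy in Mixed Models of Flow Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study equilibria in a strongly connected transportation network with $m$ edges and $S$ sources, in which some edges have hard capacities and the others have cost functions. The cost functions must satisfy a regularity condition that covers the BPR functions. Mirror descent for the dual problem takes a number of iterations proportional to $\varepsilon^{-2}$. We describe a randomized method that solves the primal and dual problems in $(m^{2.34}+\sqrt S\,m^2)\,m^{o(1)}$ operations of exact real arithmetic, up to a factor polylogarithmic in $1/\varepsilon$ and in the magnitude of the data. This is below the cubic cost of cutting-plane methods for every $S$. If some flow leaves slack in all capacities, the recovered flow satisfies them exactly.

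**Keywords:** mixed model, stable dynamics, Beckmann model, primal-dual method, leverage scores, block Krylov matrices.

## 1. INTRODUCTION

In the Beckmann model [2], the cost of an edge is a function of its flow. In the stable dynamics model [3], the cost is constant until the edge is saturated. A mixed model has edges of both kinds. Gasnikov, Gasnikova and Nesterov [1] find its equilibrium in $O(M_*^2R_*^2/\varepsilon^2)$ iterations, each requiring $S$ shortest-path trees. Here $M_*$ bounds the norms of the flows and $R_*$ is a distance in the dual space. Their first theorem has a value of $R_*$ that is hard to control, and their second allows capacities to be exceeded.

Universal gradient methods have the same worst-case order [4, 5]. Entropy smoothing [4] gives the order $1/\varepsilon$, as does the method of Chen, Graur and Sidford [6] for multicommodity flows. For high accuracy, the best earlier bounds known to us are the following, up to logarithms. A cutting-plane method [7] applied to the dual problem costs $Sm^2+m^3$. For linear costs on $n$ vertices, the method of van den Brand and Zhang [8] costs $S^{5/2}\sqrt m\,n^{\omega-1/2}$, where $\omega$ is the matrix multiplication exponent.

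Under the assumptions of Section 2 and in exact arithmetic, we obtain the bound $(m^{2.34}+\sqrt S\,m^2)m^{o(1)}$. The accuracy and the size of the dual solution enter only through logarithms. This improves the cutting-plane bound for all $S$. On networks with $m=O(n)$, it improves the bound of [8], evaluated at $\omega=9/4$, for $S\ge m^{0.05}$.

Several ingredients are borrowed. Barrier weights that follow leverage scores, with an exponential potential to control the errors, are due to Lee and Sidford [9]. Their primal-dual form with a damped exponent appears in [10]. Estimating and sampling by leverage scores comes from [11], and low-rank updates at several time scales are used in [12]. The block Krylov representation of an inverse is due to Eberly et al. [13] and rests on displacement rank [14]. It was combined with low-rank updates, for regression problems, in [15].

Applied directly, the method of [9] takes about $\sqrt{Sn+m}$ iterations. We use leverage scores with respect to the $m$ edge costs only, and let every source choose its own step lengths. This leaves about $\sqrt m$ iterations. We then make their average cost subquadratic whenever $S$ is polynomially smaller than $m$.

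Section 2 states the problem and the main theorem. Section 3 describes the method and proves its rate of convergence. Section 4 estimates the cost of an iteration. Section 5 gives two ways of recovering the primal solution. Section 6 discusses the results.

## 2. THE PROBLEM OF FINDING AN EQUILIBRIUM IN THE MIXED MODEL

Let $\Gamma=(V,E)$ be a strongly connected directed graph with $n\ge2$ vertices and $m$ edges. Trips $w=(i,j)$ have demands $d_w$, with sum $d$, and start at $S\le n\le m$ sources. As in [1], $\Theta X$ denotes the set of edge flows obtained by distributing all demands over simple routes.

An edge $e\in E'$ has capacity $\bar f_e$ and $\sigma_e(f)=\bar t_ef$. Any other edge has a continuous, strictly increasing, unbounded cost function $\tau_e$, with $\bar t_e=\tau_e(0)$ and $\sigma_e(f)=\int_0^f\tau_e$. The equilibrium flows solve
$$\Psi(f)=\sum_e\sigma_e(f_e)\to\min,\qquad f\in\Theta X,\quad f_e\le\bar f_e\ \ (e\in E').\tag{1}$$
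Put $\psi_e\equiv\bar f_e$ for $e\in E'$ and $\psi_e=\tau_e^{-1}$ otherwise, and let $\sigma_e^*(t)=\int_{\bar t_e}^t\psi_e$. Let $T_w(t)$ be the length of a shortest route for the trip $w$ under edge costs $t$. The dual problem is
$$\Upsilon(t)=-\sum_wd_wT_w(t)+\sum_e\sigma_e^*(t_e)\to\min,\qquad t\ge\bar t.\tag{2}$$
If (1) is feasible, the optimal values satisfy $\Upsilon_*=-\Psi_*$. For all $f\in\Theta X$ and $t\ge\bar t$, Fenchel's inequality gives
$$\Upsilon(t)+\Psi(f)\ge-\sum_{e\in E'}(t_e-\bar t_e)(f_e-\bar f_e).\tag{3}$$

We assume that $\psi_e\in C^2(\bar t_e,\infty)$ and that, for a fixed constant $a\ge2$ and a number $U\ge2$,
$$\begin{gathered}U^{-1}\le\bar t_e\le U,\qquad d\le U,\qquad \tau_e(d)\le U\ \ (e\notin E'),\\ \psi_e(t)\le U(1+t)^a,\qquad (t-\bar t_e)|\psi_e''(t)|\le a\psi_e'(t).\end{gathered}\tag{4}$$
Capacity edges and BPR functions $\tau_e(f)=\bar t_e+c_ef^{\nu_e}$ with $\bar t_e,c_e>0$ and $\nu_e\ge1$ satisfy (4) with $a=2$ and a suitable $U$. The number $U$ may always be increased.

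An *operation* is an exact arithmetic operation or comparison on reals, an evaluation of an elementary function or of $\psi_e,\psi_e'$, or a uniform or Gaussian random draw.

**Theorem 1.** *Let $\Gamma$ be strongly connected, let (4) hold, and let $0<\varepsilon\le1$. There is a randomized method that, with probability at least $1-1/U$, finds $t\ge\bar t$ and $f\in\Theta X$ such that*
$$\Upsilon(t)+\Psi(f)+U\sum_{e\in E'}(f_e-\bar f_e)_+\le\varepsilon.\tag{5}$$
*It makes $\sqrt m\,\ln^{O(1)}(mU/\varepsilon)$ iterations, and its number of operations is*
$$\big(m^{2.34}+\sqrt S\,m^2\big)\,m^{o(1)}\ln^{O(1)}(mU/\varepsilon).\tag{6}$$

The proof occupies Sections 3–5.

## 3. THE METHOD AND ITS RATE OF CONVERGENCE

Below, $c$ and $C$ are positive constants depending only on $a$. Let $L$ be an even integer equal, up to rounding, to a sufficiently large constant times $\ln(mU/\varepsilon)$. Set
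$$\kappa=L^{-1},\quad\lambda=L^4,\quad\delta=L^{-6},\quad\gamma=L^7,\quad J=L^9,\quad\eta=L^{-10},\quad\zeta=L^{-20}/\sqrt m.$$
Products and functions of vectors are taken coordinatewise, and vectors of weights are identified with diagonal matrices. Unmarked norms are Euclidean or spectral, and $\|u\|_A^2=u^TAu$. We write $A\approx_\delta A'$ if $e^{-\delta}A'\preceq A\preceq e^\delta A'$.

### States

Let $(B\pi)_e=\pi_v-\pi_u$ for $e=(u,v)$. Let $d^i\in\mathbb R^V$ be the vector of net inflows required by the trips from source $i$. Lemma 1 will fix limits $\hat t_e\in[4U,12mU]$. A *state* consists of:

- a parameter $\mu$ between $\varepsilon/(6\lambda m)$ and $\mu_0=\lambda S(5mU)^{a+2}$;
- edge costs $t$ with $\bar t<t<\hat t$;
- for each source, a flow $y_i>0$ with $B^Ty_i=d^i$, and potentials $\pi_i$ with $s_i=t-B\pi_i>0$.

The flow accepted by an edge at cost $t_e$, and the excess flow, are
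$$\varphi_e(t_e)=\psi_e(t_e)+\lambda\mu\Big(\frac1{\hat t_e-t_e}-\frac1{t_e-\bar t_e}\Big),\qquad R=\sum_iy_i-\varphi(t).$$
With $\rho_e=\min\{t_e-\bar t_e,\hat t_e-t_e\}$, condition (4) gives
$$\varphi_e'\ge\lambda\mu/\rho_e^2\ge e^{-L},\qquad|\varphi_e''|\le a\varphi_e'/\rho_e.\tag{7}$$

Index the pairs $(i,e)$ by $k$. Put $D=y/s$ and $D_0=\operatorname{diag}(\varphi_e')$. Let $\Pi_i$ be the orthogonal projector onto $\ker(B^TD_i^{1/2})$, and let $K_i=\Pi_iD_i^{1/2}$. Stack $K_1,\dots,K_S,D_0^{1/2}$ into a matrix $Z$, and put $H=Z^TZ$. Then
$$u^THu=u^TD_0u+\sum_i\min_\pi\|u-B\pi\|_{D_i}^2.\tag{8}$$
A tilde marks the same objects with $D$ replaced by $\tilde D=D^{1-\kappa}$ and $D_0$ unchanged. The leverage scores $\ell_k=(\tilde Z\tilde H^{-1}\tilde Z^T)_{kk}$ have sum at most $m$. Define
$$\alpha=\sqrt{ys/\mu},\qquad\beta=\sqrt{\ell+1/S},\qquad v=\ln(\alpha/\beta),$$
$$g=\alpha\sinh(\lambda v),\qquad G=\alpha\cosh(\lambda v),\qquad\Phi_k=\alpha_kG_k,\qquad\Phi=\sum_k\Phi_k.$$
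A state is *centered* if $\Phi\le C_0m$ and $\|R\|_{\tilde H^{-1}}^2\le L^{-31}\mu$. The constant $C_0\ge8$ is chosen in the proof of Lemma 3, and the constants $c,C$ do not depend on it.

**Lemma 1.** *(a) If $\Phi\le2C_0m$, then*
$$\|v\|_\infty\le\kappa^2,\quad\alpha_k^2\ge\frac1{2S},\quad\frac m2\le\|\alpha\|^2\le3m,\quad|\ln D_k|\le\frac L{10},\quad H\approx_{0.1}\tilde H.$$
*(b) Limits $\hat t$ and a centered state with $\mu=\mu_0$ can be found in $O(m^2)$ operations.*

**Proof.** (a) We have $\Phi_k\ge e^{(\lambda-2)|v_k|}/(2S)$ and $m\le\|\beta\|^2\le2m$. This gives the first three claims.

Every edge lies on a simple cycle, along which $s_i$ and $t$ have the same sum. Hence $s_k\le12m^2U$. Moreover,
$$y_{ie}/U\le\langle t,y_i\rangle=\langle s_i,y_i\rangle+\langle\pi_i,d^i\rangle\le3m\mu+12m^2U^2.$$
Together with $y_ks_k\ge\mu/(2S)$, these inequalities bound $|\ln D_k|$. Thus $\tilde D\approx_{0.1}D$, and (8) gives the last claim.

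(b) Summing one cycle through each edge gives a circulation $z$ with $1\le z_e\le m$. Put $t_e=4mU/z_e$ and $\pi_i=0$. Let $y_i$ be $\mu z/(4mUS)$ plus a routing of $d^i$ along a directed tree. Then
$$1\le S\alpha_k^2\le1+1/\lambda,\qquad\Big|\sum_iy_{ie}-\psi_e(t_e)\Big|\le2\mu/t_e.$$
The equation $R_e=0$ therefore determines a limit $\hat t_e\in(t_e,3t_e]$. Finally, $\ell_k\le\max_{i,e}\tilde D_{ie}/\varphi_e'\le4/(\lambda S)$. Hence $\|v\|_\infty\le2/\lambda$ and $\Phi\le8m$. ∎

### Motion of a state

Let a state move piecewise smoothly, with $\mu$ fixed. Put
$$p=\frac{\alpha\dot y}{2y}=\frac{D^{-1/2}\dot y}{2\sqrt\mu},\qquad q=\frac{\alpha\dot s}{2s}=\frac{D^{1/2}\dot s}{2\sqrt\mu},\qquad N^2=\|p-q\|^2+\frac{\|\dot t\|_{D_0}^2}\mu.$$
Then $\dot\alpha=p+q$. Each $\dot y_i$ is a circulation, so $4\mu\langle p,q\rangle=\langle\dot R+D_0\dot t,\dot t\rangle$. Also $\Pi_ip_i=p_i$ and $\Pi_iq_i=K_i\dot t/(2\sqrt\mu)$. Consequently,
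$$N^2=\|\dot\alpha\|^2-\langle\dot R,\dot t\rangle/\mu,\qquad\dot R=2\sqrt\mu\sum_iK_i^T\dot\alpha_i-H\dot t.\tag{9}$$
The next lemma shows that $\beta$ moves more slowly than $\alpha$ when $R$ is constant. This is what allows $\alpha$ to follow $\beta$.

**Lemma 2.** *While $\Phi\le2C_0m$, we have*
$$\|\dot\beta\|\le(1-\kappa/2)N,\qquad\|\tilde H^{-1/2}\dot{\tilde H}\tilde H^{-1/2}\|_F\le2N,\qquad\|\dot{\tilde K}_i\tilde H^{-1/2}\|_F\le\|p_i-q_i\|.$$

**Proof.** Let $\Lambda_i=2(1-\kappa)(p_i-q_i)/\alpha_i$ be the logarithmic derivative of $\tilde D_i$. For fixed $u$, write $\tilde K_iu=\tilde D_i^{1/2}(u-B\pi)$, where $B^T\tilde D_i(u-B\pi)=0$. Differentiating this equation gives $\tilde D_i^{1/2}B\dot\pi=(I-\tilde\Pi_i)\Lambda_i\tilde K_iu$. Therefore
$$\dot{\tilde K}_i=\tfrac12(2\tilde\Pi_i-I)\Lambda_i\tilde K_i.$$
The matrix $2\tilde\Pi_i-I$ is orthogonal, and $\sqrt{\ell_k}\le e^{\kappa^2}\alpha_k$. Hence
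$$\|\dot{\tilde K}_i\tilde H^{-1/2}\|_F\le(1-\kappa/2)\|p_i-q_i\|.$$
By (7), the block $D_0^{1/2}$ contributes at most $a^2\|\dot t\|_{D_0}^2/(4\lambda\mu)$ to $\|\dot{\tilde Z}\tilde H^{-1/2}\|_F^2$. Thus $\|\dot{\tilde Z}\tilde H^{-1/2}\|_F\le(1-\kappa/2)N$, which implies the second claim.

Let $\mathcal C=\tilde Z\tilde H^{-1}\tilde Z^T$. Differentiating $\mathcal C$ shows that $\dot\ell_k$ is twice the inner product of the $k$th rows of $(I-\mathcal C)\dot{\tilde Z}\tilde H^{-1/2}$ and $\tilde Z\tilde H^{-1/2}$. The second row has norm at most $\beta_k$. So $|\dot\beta_k|$ is at most the norm of the first row. Summing squares proves the first claim. ∎

### One iteration

An iteration starts from a centered state. It uses a matrix $Q\approx_\delta\tilde H^{-1}$, held fixed during the iteration, and Gaussian vectors with mean zero and covariance $Q$. Section 4 supplies both.

A source *observes* its part of $\beta$ by setting $\hat\beta_k^2$ equal to $1/S$ plus the mean of $(\tilde K_i\xi)_k^2$ over $L^{14}$ fresh vectors $\xi$. By the $\chi^2$ tail bound, except with probability $e^{-L}$,
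$$\hat\beta_k\approx_\delta\beta_k^\circ:=\big(1/S+(\tilde K_iQ\tilde K_i^T)_{kk}\big)^{1/2}.$$
Let $\hat g,\hat G$ be $g,G$ computed with $\hat\beta$ in place of $\beta$.

1. All sources observe. By sorting, find $h>0$ such that
$$\sum_k\min\{h^2\hat G_k^2,\ h\hat G_k\alpha_k/\lambda\}=\eta^2.$$

2. For $j=0,1,\dots$, move $t$ during the time interval $[j/J,(j+1)/J]$ with velocity $\dot t=\gamma QR(j/J)$. Each source covers this interval on its own by *local steps*. At the start of a local step it observes and solves
$$s_i\dot y_i+y_i\dot s_i=-2\mu h\,\alpha_i\hat g_i,\qquad B^T\dot y_i=0,\qquad\dot s_i=\dot t-B\dot\pi_i.\tag{10}$$
It keeps these velocities for time $\delta/(\sqrt S(\|p_i\|+\|q_i\|))$, or until the interval ends. Stop at the first $j\ge J/2$ with $\|R(j/J)\|_Q^2\le L^{-31}\mu/4$.

3. Multiply $\mu$ by $1-\zeta$.

System (10) and products with $\tilde K_i$ reduce to graph Laplacian systems. By [16], a Laplacian can be approximated within a factor of two by a sparse Cholesky factorization, in $mL^{O(1)}$ operations and with failure probability $e^{-L}$. Then $O(L^2)$ Richardson steps give a fixed symmetric *linear operator* that approximates the pseudoinverse with relative error $e^{-L^2}$. We always use such operators.

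All weights and right-hand sides have size $e^{O(L)}$, so the resulting errors are at most $e^{-L^2/2}$. In (10), we remove the small divergence of the computed $\dot y_i$ along a spanning tree. The last two equations of (10) then hold exactly. A local step costs $mL^{O(1)}$ operations.

For positive definite matrices, let $\operatorname{dist}(A,A')=\|\ln(A^{-1/2}A'A^{-1/2})\|_F$. This is a metric, and it is at most $\int\|A^{-1/2}\dot AA^{-1/2}\|_F$ along any curve joining the two matrices [17, Chapter 6].

**Lemma 3.** *Suppose the observations and Laplacian solvers succeed. Then the iteration stops before time 1 and produces a centered state. It makes at most $2JS$ local steps, and each source makes at most $1+\sqrt S$ in any one interval. The old and new matrices $\tilde H$ are at distance at most $\kappa^8$.*

**Proof.** Consider any time $\vartheta\le1$ up to which
$$\Phi\le2C_0m,\qquad\tilde H\approx_\delta\tilde H(0).\tag{11}$$
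Write $[u]=(\int_0^\vartheta\|u\|^2)^{1/2}$, and put
$$\mathcal G=[hg],\qquad\chi=h\sqrt m,\qquad\Delta=\frac h\lambda\big(\Phi(\vartheta)-\Phi(0)\big).$$

*Accuracy of the local steps.* Since $\alpha_k^2\ge1/(2S)$, one local step changes each coordinate of $y,s,\alpha,p,q$ by a factor $e^{\pm C\delta}$. By the last inequality of Lemma 2, it changes $\beta_k^\circ$ by at most $C\delta/\sqrt S\le C\delta\beta_k^\circ$. By (11), $\beta^\circ\approx_\delta\beta$. Thus $|\hat g-g|\le C\lambda\delta G$ throughout the step. The first equation of (10) says that $\dot\alpha_i=-h\hat g_i$ at the start of the step. Allowing for the solver error, at all times
$$\|\dot\alpha+hg\|\le C\kappa^2\big(h\|G\|+\|\dot\alpha\|+N+\eta\big).\tag{12}$$

At time 0, let $M_k=\min\{h^2G_k^2,h\Phi_k/\lambda\}$. The choice of $h$ gives $\eta^2/2\le\sum_kM_k\le2\eta^2$. We have $\lambda M_k\le h\Phi_k\le\alpha_k\sqrt{M_k}+\lambda M_k$ and $\Phi\ge m/2$. Also $G^2=g^2+\alpha^2$ at all times. Hence
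$$\lambda\eta^2/2\le h\Phi(0)\le C\eta\sqrt m,\qquad\chi\le C\eta,\qquad[hG]\le\mathcal G+2\chi.\tag{13}$$

*The excess flow.* Let $r=Q^{1/2}R/(2\sqrt\mu)$, and let $\bar r$ be its value at the start of the current interval. Initially $\gamma\|r(0)\|^2\le\kappa^4\eta^2$. By (9),
$$\dot r=Q^{1/2}\sum_iK_i^T\dot\alpha_i-\gamma Q^{1/2}HQ^{1/2}\bar r,\qquad\tfrac12I\preceq Q^{1/2}HQ^{1/2}\preceq2I.$$
On an interval of length $l\le1/J$, possibly cut short at $\vartheta$, the final value $r_+$ satisfies $\|r_+\|\le(1-\gamma l/2)\|\bar r\|+\sqrt2\int\|\dot\alpha\|$. By convexity of the square,
$$\|r_+\|^2\le(1-\gamma l/2)\|\bar r\|^2+\frac4\gamma\int\|\dot\alpha\|^2.$$
Summing over the intervals gives
$$\gamma^2[\bar r]^2\le8[\dot\alpha]^2+2\kappa^4\eta^2,\qquad[\dot r]^2\le C\big([\dot\alpha]^2+\kappa^4\eta^2\big).\tag{14}$$
The identity $-2\langle r_+-\bar r,\bar r\rangle=\|\bar r\|^2-\|r_+\|^2+\|r_+-\bar r\|^2$ now yields
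$$-\frac1\mu\int_0^\vartheta\langle\dot R,\dot t\rangle=-4\gamma\sum\langle r_+-\bar r,\bar r\rangle\le2\kappa^4\eta^2+\frac{2\gamma}J[\dot r]^2.$$
Since $\gamma/J=\kappa^2$, relation (9) gives $[N]\le(1+C\kappa^2)[\dot\alpha]+C\kappa^2\eta$. Combining this with (12) and (13), we obtain
$$[\dot\alpha+hg]\le C\kappa^2(\mathcal G+\eta),\qquad\max\{[\dot\alpha],[N]\}\le(1+C\kappa^2)\mathcal G+C\kappa^2\eta.\tag{15}$$

*The potential.* Direct differentiation gives
$$\frac h\lambda\dot\Phi=\frac2\lambda\langle hG,\dot\alpha\rangle+\langle hg,\dot\alpha-e^v\dot\beta\rangle.\tag{16}$$
Integrate, and apply Lemma 2, (13) and (15):
$$\Delta\le-\frac\kappa3\mathcal G^2+C\kappa^2\eta\mathcal G+C\kappa^4\eta^2\le-\frac\kappa4\mathcal G^2+C\kappa^3\eta^2.\tag{17}$$

*The length of the motion.* Compare two times, marking one by primes, and put $u_k=|\alpha_k-\alpha_k'|+|\beta_k-\beta_k'|$. By (15) and Lemma 2, $\|u\|\le C(\mathcal G+\kappa^2\eta)$. Moreover,
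$$\Phi_k-\Phi_k'\le C\lambda G_k\min\{\alpha_k/\lambda,u_k\}.\tag{18}$$
Indeed, if $u_k\le\alpha_k/\lambda$, then $\ln\Phi_k$ changes by at most $C\lambda u_k/\alpha_k$. Otherwise it suffices that $\Phi_k'\ge0$.

Applied to the times 0 and $\vartheta$, inequality (18) gives
$$-\Delta\le C\sum_k\big(M_k+\sqrt{M_k}\,u_k\big)\le C\eta(\eta+\mathcal G).$$
With (17), this implies $\mathcal G\le C\eta/\kappa$. Hence $[\dot\alpha]$ and $[N]$ are at most $C\kappa^9$.

It follows that $\tilde H$ has moved a distance at most $C\kappa^9$. By (13) and (17), $\Phi(\vartheta)\le(1+C\kappa^3)\Phi(0)$. So both conditions in (11) hold with room to spare. Since $|\dot t_e|/\rho_e\le N$, the costs stay strictly between their limits.

Every local step that is not cut short contributes at least $\delta/(2\sqrt S)$ to $\int(\|p_i\|+\|q_i\|)$. One source therefore makes at most $C\kappa^3\sqrt S$ such steps. By the Cauchy–Schwarz inequality, all sources together make at most $C\kappa^3S$. This proves the step counts. By continuity, (11) persists until the iteration stops or time 1 is reached.

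If the stopping test failed for all $J/2\le j<J$, we would have $\gamma^2[\bar r]^2\ge L^{-17}/32$. But (14) bounds this quantity by $CL^{-18}$. So the iteration stops before time 1.

*Centering of the new state.* Let $\vartheta\ge1/2$ now be the stopping time, and put $\mathcal G_1=\mathcal G+\chi+\kappa^2\eta$. By (13), at some time in $[0,1/2]$ we have $h\|G'\|\le C\mathcal G_1$. Comparing this time with time 0, we claim that
$$\frac h\lambda(\Phi_k'-\Phi_k)\le-\frac{M_k}2+ChG_k'(hG_k'+u_k).$$
This is immediate if $\Phi_k'\le\Phi_k/2$. Otherwise, (18) with the times exchanged bounds the left side by $ChG_k'u_k$. In this case also $G_k\alpha_k\le2G_k'(\alpha_k+u_k)$. So $M_k\le16h^2G_k'^2$ if $u_k\le\alpha_k$, and $M_k\le4hG_k'u_k$ if $u_k>\alpha_k$. The claim follows.

By (16), $h\Phi/\lambda$ grows by at most $C\mathcal G_1^2$ after the primed time. Summing the claim over $k$ therefore gives
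$$\Delta\le-\eta^2/5+C_1(\mathcal G^2+\chi^2)$$
for a constant $C_1$. Multiply this inequality by $\kappa/(4C_1)$ and add (17). We get $\Delta\le-c\kappa\eta^2+\kappa\chi^2$. By (13),
$$\Phi(\vartheta)-\Phi(0)\le\frac{\lambda\kappa\eta}{\sqrt m}\big(Cm-c\,\Phi(0)\big).$$
Choose $C_0\ge2C/c$. Then $\Phi(\vartheta)\le C_0m\big(1-c\lambda\kappa\eta/(2\sqrt m)\big)$.

Step 3 leaves the matrices $\tilde K_i$ unchanged, and changes $\alpha$ and $\tilde H$ by factors $e^{\pm2\zeta}$. It multiplies $\Phi$ by at most $1+C\lambda\zeta$, so $\Phi\le C_0m$ afterwards. It changes $R$ by at most $\zeta\sqrt{\lambda\mu m}=L^{-18}\sqrt\mu$ in the $D_0^{-1}$-norm, and hence in the $\tilde H^{-1}$-norm. The new state is therefore centered. The total distance moved by $\tilde H$ is at most $C\kappa^9+2\zeta\sqrt m\le\kappa^8$. ∎

We iterate until $\mu\le\varepsilon/(3\lambda m)$. This takes at most $L^{21}\sqrt m$ iterations.

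## 4. THE COST OF AN ITERATION

In this section, $\lesssim$ hides factors $m^{o(1)}L^{O(1)}$. Put
$$\bar S=\max\{S,m^{0.68}\},\qquad\mathcal B=\sqrt{\bar S}\,m^{3/2}.$$
Then $\mathcal B\ge Sm$ and $\mathcal B\ge m^{11/6}$. By Lemma 3, the local steps of an iteration cost $\lesssim\mathcal B$. It remains to supply $Q$ within the same budget, which can be smaller than the $m^2$ entries of $Q$.

We use the following facts about matrix multiplication.

- We have $\omega\le9/4$ [18]. Hence a matrix product with dimensions $r\le r'\le r''$, in any order, costs $O(r''r'\sqrt r)$. Inversion and rank factorization reduce to multiplication [19].
- The product of a $b\times b$ matrix and a $b\times b^{0.32}$ matrix costs $b^{2+o(1)}$ [20].

The rectangular multiplication exponent is convex [21], and $0.25/0.68<1/2$. So, for $r\le b$, the product of a $b\times b$ matrix and a $b\times r$ matrix costs at most
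$$b^{2+o(1)}(1+r/b^{0.32})^{1/2}.\tag{19}$$
In particular, if $m/\bar S<r\le m$, multiplying an explicit $m\times m$ matrix by $r$ vectors costs $\lesssim\sqrt r\,\mathcal B$. For smaller $r$ we use the construction of [13].

**Lemma 4.** *Let $A$ be an explicit positive definite $m\times m$ matrix that can also be applied to a vector at cost $\lesssim\bar Sm$. After randomized preprocessing of cost $\lesssim m^{9/4}$, the matrix $A^{-1}$ can be applied to any $r\le m$ vectors at cost $\lesssim\sqrt r\,\mathcal B$.*

**Proof.** For $r>m/\bar S$, use the explicit inverse. For the remaining case, pad $A$ with an identity block so that its order is a power of two. We prepare the following representation for every factorization $bq$ of this order.

Let $\mathcal J$ be a stack of $q$ identity matrices of order $b$. Let $\mathcal D=\operatorname{diag}(z_1I_b,\dots,z_qI_b)$, and put
$$A_1=\mathcal DA\mathcal D,\qquad\mathcal K=(\mathcal J,A_1\mathcal J,\dots,A_1^{q-1}\mathcal J).$$
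The polynomial $\det\mathcal K$ in $z_1,\dots,z_q$ is nonzero, by induction on $q$. Indeed, at $z_q=0$ it equals $\pm\det A_1'\det\mathcal K'$, where primes denote the same construction for the leading principal submatrix of $A$ of order $b(q-1)$. Choose the $z_j$ uniformly in $[1,2]$. Almost surely,
$$A_1^{-1}=\mathcal K(\mathcal K^TA_1\mathcal K)^{-1}\mathcal K^T.$$
By Horner's rule, applying $\mathcal K$ or $\mathcal K^T$ to $r$ vectors costs $\lesssim qr\bar Sm$.

The matrix $\mathcal K^TA_1\mathcal K$ is block Hankel. Reversing its block columns gives a block Toeplitz matrix $\mathcal T$. If $\mathcal Z$ is the downward block shift, then $\mathcal T-\mathcal Z^T\mathcal T\mathcal Z$ has rank at most $2b$. The matrix $\mathcal T^{-1}-\mathcal Z\mathcal T^{-1}\mathcal Z^T$ has the same rank, since the two are the Schur complements of
$$\begin{pmatrix}\mathcal T&\mathcal Z^T\\\mathcal Z&\mathcal T^{-1}\end{pmatrix}.$$
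Factor it as $X_1X_2^T$, with $2b$ columns in each factor. Telescoping gives
$$\mathcal T^{-1}=\sum_{j<q}\mathcal Z^jX_1X_2^T(\mathcal Z^T)^j.$$
Applying this sum amounts to two block convolutions of length $q$. With the fast Fourier transform, these reduce to $O(q)$ products of $b\times b$ and $b\times r$ matrices. All the matrices above are precomputed at cost $\lesssim m^{9/4}$, with $\mathcal K$ obtained by repeated squaring.

Given $r\le m/\bar S\le m^{0.32}$, take the least power of two $b\ge\sqrt{r\bar Sm}$. Then $b^2\ge rm^{1.68}\ge r^{6.25}$, so $r\le b^{0.32}$. By (19), the total cost is $\lesssim q(r\bar Sm+b^2)\lesssim\sqrt r\,\mathcal B$. ∎

**Lemma 5.** *The products with $Q$ and the Gaussian vectors required in Section 3 can be supplied at average cost $\lesssim\mathcal B$ per iteration, with failure probability $O(Se^{-L})$ per iteration.*

**Proof.** *Sampling.* At a centered state, keep all rows of $D_0^{1/2}$. Keep row $k$ of the matrices $\tilde K_i$ independently with probability $\min\{1,L^{18}\alpha_k^2\}$, and divide it by the square root of that probability. We have $\alpha_k^2\ge\ell_k/2$ and $\|\alpha\|^2\le3m$. By the matrix Chernoff bound [22], except with probability $e^{-L}$, the resulting matrix $Y$ has $m'\lesssim m$ rows and satisfies $Y^TY\approx_{\kappa^8}\tilde H$.

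Applying $Y$ or $Y^T$ to $r$ vectors costs $\lesssim\sqrt r\,\mathcal B$. If $r\le m/\bar S$, use $S$ Laplacian solves per vector. Otherwise, write out $Y$ by one solve per row, at cost $\lesssim m^2$, and use (19). Both ways apply exactly the same matrix, because the solvers are fixed linear operators.

*Updates.* Divide the iterations into periods of length $\lceil m^{5/12}/3\rceil$, and number those in a period by $j=0,1,\dots$. At $j=0$, apply Lemma 4 to $A=Y^TY$. Put $F_0=A^{-1}Y^T$ and $\mathcal P_0=YF_0$. The latter is an orthogonal projector of rank $m$.

We maintain matrices $F_j=F_j\mathcal P_0$ such that
$$e_j:=\|F_j^T\tilde H_jF_j-\mathcal P_0\|\le\delta/2.$$
Then $Q=F_jF_j^T\approx_\delta\tilde H_j^{-1}$, as required. Initially $e_0\le2\kappa^8$.

For $j\ge1$, let $4^l$ be the largest power of four dividing $j$, and let $r=8\cdot16^l\le m^{5/6}$. Take a fresh sample $Y_j$ and put
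$$\mathcal E=F_{j-1}^TY_j^TY_jF_{j-1}-\mathcal P_0.$$
By induction and Lemma 3, $\|\mathcal E\|\le\delta$. Let $\mathcal P$ be the orthogonal projector onto the range of $\mathcal E^\nu\Omega$, where $\nu=L^4+1$ and $\Omega$ is a standard Gaussian matrix with $r$ columns. Theorems 9.2 and 10.6 of [23] give
$$\mathbb E\|(I-\mathcal P)\mathcal E\|^\nu\le Cm'\varsigma^\nu,$$
where $\varsigma$ is the $(3r/4+1)$th largest singular value of $\mathcal E$. By Markov's inequality, $\|(I-\mathcal P)\mathcal E\|\le(1+C\kappa^3)\varsigma$, except with probability $e^{-L}$. Set
$$F_j=F_{j-1}\big(I-(I-\mathcal P/2)\mathcal E\mathcal P\big).$$
This update has rank at most $r$ and preserves $F_j=F_j\mathcal P_0$. Expanding the product gives
$$F_j^TY_j^TY_jF_j-\mathcal P_0=(I-\mathcal P)\mathcal E(I-\mathcal P)+O(\delta^2).$$
Hence $e_j\le\varsigma+C\kappa^8$.

To bound $\varsigma$, put $j'=j-4^l$. The updates strictly between $j'$ and $j$ have total rank at most
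$$\sum_{l'<l}3\cdot4^{l-1-l'}\cdot8\cdot16^{l'}\le2\cdot16^l.$$
By Lemma 3, $\operatorname{dist}(\tilde H_{j'},\tilde H_j)\le4^l\kappa^8$. So at most $16^l$ generalized eigenvalues of this pair have logarithm exceeding $\kappa^8$ in absolute value. It follows that
$$|u^T\mathcal Eu|\le(e_{j'}+C\kappa^8)\|u\|^2$$
on a subspace of codimension at most $3\cdot16^l$. By the minimax principle, at most $6\cdot16^l=3r/4$ singular values of $\mathcal E$ exceed $e_{j'}+C\kappa^8$. Thus $e_j\le e_{j'}+C\kappa^8$. The base-four digit sum of $j'$ is one less than that of $j$, so $e_j\le C\kappa^8\ln m\le\delta/2$.

*Cost.* Store $F_j-F_0$ in factored form, with $O(m^{5/6})$ columns. Applying $F_j$, $F_j^T$ or $\mathcal P_0$ to $r\le m^{5/6}$ vectors costs $\lesssim\sqrt r(\mathcal B+m^{11/6})$. In particular, each product with $Q$ costs $\lesssim\mathcal B$.

An update of level $l$ costs $\lesssim4^l\mathcal B$ and occurs in at most a fraction $4^{-l}$ of the iterations. The preprocessing adds $\lesssim m^{9/4-5/12}=m^{11/6}$ per iteration.

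*Gaussian vectors.* Within one time interval the sources do not interact. They can therefore share batches of vectors: each source uses the first batch of that interval for its first local step, the second for its second, and so on. Each batch is independent of the source's state when that source uses it. By Lemma 3, an iteration needs $\lesssim\sqrt S$ vectors.

At the start of a period, draw a standard Gaussian matrix $\Xi$ with $\lesssim m^{5/12}\sqrt S$ columns. Compute $F_0\Xi$ at cost $\lesssim m^{9/4}$. Maintain $F_j\Xi$ under each update of rank $r$, at cost
$$\lesssim m\big(m^{5/6}+m^{5/12}\sqrt S\big)\sqrt r\lesssim\sqrt r\,\mathcal B.$$
Unused columns of $\Xi$ have influenced neither the state nor $F_j$. The corresponding columns of $F_j\Xi$ are therefore fresh Gaussian vectors with covariance $Q$. ∎

## 5. TWO WAYS OF RECOVERING THE PRIMAL SOLUTION

At the final centered state, put
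$$u=\tilde H^{-1}R,\qquad y_i'=y_i-\tilde D_i^{1/2}\tilde K_iu,\qquad f'=\sum_iy_i'.$$
Cancel the cycles in each $y_i'$, and let $f$ be the sum of the resulting acyclic flows. The method returns $t$ and $f$.

**Proof of Theorem 1.** Each correction $y_i'-y_i$ is a circulation, and $f'=\varphi(t)+D_0u$. We have $\|u\|_{\tilde H}\le L^{-15}\sqrt\mu$, as well as
$$|(\tilde K_iu)_k|\le2\alpha_k\|u\|_{\tilde H},\qquad\tilde D_k^{1/2}\le\frac{2y_k}{\alpha_k\sqrt\mu}.$$
Hence
$$0\le y'\le2y,\qquad|f_e'-\varphi_e(t_e)|\le\sqrt{\mu\varphi_e'(t_e)}.\tag{20}$$
Both bounds hold with ample slack. It therefore suffices to compute $u$ by $O(L^2)$ Richardson steps preconditioned by $Q$, and to repair the divergences along a spanning tree as before.

Define the nondecreasing function
$$\hat\sigma_e(f)=\max_{\bar t_e\le z\le\hat t_e}\big(fz-\sigma_e^*(z)\big).$$
By (7), $\varphi_e'$ is at least half its value at $t_e$ within distance $2\sqrt{\mu/\varphi_e'(t_e)}\le2\rho_e/\sqrt\lambda$ of $t_e$. By (20), this neighborhood contains a point $t_e'$ with $\varphi_e(t_e')=f_e'$.

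The function $z\mapsto f_e'z-\sigma_e^*(z)$ is concave. Its maximum exceeds its value at $t_e'$ by at most
$$\max_{\bar t_e\le z\le\hat t_e}\big(f_e'-\psi_e(t_e')\big)(z-t_e')\le\lambda\mu.$$
Its value at $t_e'$ exceeds that at $t_e$ by at most $|f_e'-\psi_e(t_e)|\,|t_e'-t_e|$. By (7) and (20), this is at most $2(\sqrt\lambda+1)\mu$. Thus
$$\hat\sigma_e(f_e')+\sigma_e^*(t_e)\le f_e't_e+2\lambda\mu.$$
Since $s_i\ge0$, potential differences do not exceed shortest-path lengths. So
$$\langle t,f'\rangle=\sum_i\langle s_i,y_i'\rangle+\sum_i\langle\pi_i,d^i\rangle\le6m\mu+\sum_wd_wT_w(t).$$
Combining the last two inequalities,
$$\Upsilon(t)+\sum_e\hat\sigma_e(f_e')\le3\lambda m\mu\le\varepsilon.$$

Cycle cancellation takes $O(m\ln n)$ operations per source [24]. It gives $f\in\Theta X$ with $f\le f'$ and $f_e\le d$. For $e\notin E'$, we have $\hat\sigma_e(f_e)=\sigma_e(f_e)$, because $\hat t_e\ge\tau_e(d)$. For $e\in E'$,
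$$\hat\sigma_e(f_e)=\bar t_ef_e+(\hat t_e-\bar t_e)(f_e-\bar f_e)_+,\qquad\hat t_e-\bar t_e\ge U.$$
This proves (5).

By Lemmas 1, 3 and 5, the total cost is $\lesssim\sqrt m\,\mathcal B=\sqrt{\bar S}\,m^2$, which gives (6). The number of random events on which we relied is polynomial in $m$ and $L$. Each fails with conditional probability at most $e^{-L}$, so the total failure probability is at most $1/U$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let (1) be feasible, let $t^*$ solve (2), and let $\tilde\varepsilon>0$. Suppose that $U\ge2\varepsilon/\tilde\varepsilon$ and $U\ge2(t_e^*-\bar t_e)$ for all $e\in E'$. Then (5) implies*
$$0\le\Upsilon(t)-\Upsilon_*\le\varepsilon,\qquad|\Psi(f)-\Psi_*|\le\varepsilon,\qquad\sum_{e\in E'}(f_e-\bar f_e)_+\le\tilde\varepsilon.$$

**Proof.** Denote the last sum by $z$. Inequality (3) at $t^*$ gives $\Psi(f)-\Psi_*+Uz/2\ge0$. The left side of (5) is the sum of this quantity, $\Upsilon(t)-\Upsilon_*$, and $Uz/2$. All three are nonnegative, so each is at most $\varepsilon$. ∎

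The second way of recovering the solution is to reduce the capacities slightly before running the method.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that, for a known $\xi\in(0,1]$, some $f^\circ\in\Theta X$ satisfies $f_e^\circ\le(1-\xi)\bar f_e$ on $E'$. Suppose also that $\bar f_e\ge1/U$ on $E'$. Then, with probability at least $1-1/U$, one can find $t\ge\bar t$ and a flow $f$ feasible for (1) such that*
$$0\le\Upsilon(t)+\Psi(f)\le\varepsilon.$$
*The number of operations is (6), with $\varepsilon$ replaced by $\xi\varepsilon$ in the logarithm.*

**Proof.** Put $\nu=\xi\varepsilon/(8mU^2)$ and $U'=2mU^3/\nu$. Apply Theorem 1 with capacities $(1-\nu)\bar f_e$, accuracy $\varepsilon/2$, and $U'$ in place of $U$. Let $\Upsilon'$ be the dual objective for these capacities, and let $z$ be their total violation by $f$. Put $\Sigma=\sum_{e\in E'}\bar f_e(t_e-\bar t_e)$.

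Since $\Psi(f^\circ)\le mU^2$, inequality (3) at $f^\circ$ gives $\Upsilon'(t)\ge-mU^2+\xi\Sigma/2$. As $\Psi(f)\ge0$, inequality (5) yields
$$\xi\Sigma/2+U'z\le2mU^2.$$
Hence $z\le\nu/U\le\nu\bar f_e$, so $f$ satisfies the original capacities. Also $\Upsilon(t)-\Upsilon'(t)=\nu\Sigma\le\varepsilon/2$, which gives the upper bound. The lower bound follows from (3). ∎

## 6. FINAL REMARKS

**Remark 1.** Theorem 2 gives the two-sided inequality of Theorem 1 in [1], for an exactly feasible flow. Corollary 1 gives the guarantees of Theorem 2 in [1]. The count in [1] is of order $Sm(M_*R_*/\varepsilon)^2$ operations. Up to logarithms, (6) is smaller once $M_*R_*/\varepsilon\ge m^{0.68}$. At low accuracy, first-order methods remain cheaper.

**Remark 2.** Bound (6) has exponent $2.34$ for all $S\le m^{0.68}$, and it reaches $5/2$ only when $S=m^{1-o(1)}$. It does not improve every special case. With few sources and linear costs, the method of [8] can be faster, particularly on dense graphs. The same is true of the bound $S^{5/2}n^{3/2}$ for planar networks [25].

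**Remark 3.** The result concerns the number of exact operations. Block Krylov matrices can be badly conditioned, and we do not claim (6) as a bound on bit complexity. The powers of $L$ are large and have not been optimized, and the method uses fast matrix multiplication. No numerical experiments were made.
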